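\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ee}{\mathrm{e}}

\title{\LARGE \bf
A Short Proof of Dynamic Event-Triggered Consensus\\
for Single Integrators on Connected Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Yi, Liu, Dimarogonas and Johansson proved that two distributed dynamic triggering laws drive single integrators on a connected undirected graph to average consensus, exponentially fast and without Zeno behavior. We give one short, self-contained proof for both laws. The polarization identity shows that the true and the broadcast states dissipate disagreement at the same time, so the two never have to be compared. Weighting the internal variables then cancels the triggering terms. The proof does not need the original lower bound on the triggering gains, only their positivity. Under the original hypotheses it recovers the decay estimate for the first law and at least doubles the guaranteed rate for the second.
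\end{abstract}

\section{INTRODUCTION}

In the average consensus problem, agents that communicate only with their neighbors must all approach the mean of their initial states. Laplacian feedback achieves this on a connected undirected graph \cite{olfati}, at the price of uninterrupted communication. Event-triggered control \cite{tabuada} instead refreshes a sample only when its error has become too large. Distributed triggering laws of this kind were developed in \cite{dimarogonas,garcia,seyboth,meng,nowzari} and are surveyed in \cite{survey}. For each law one has to prove convergence and also rule out Zeno behavior, that is, infinitely many triggers in bounded time.

Girard \cite{girard} let the triggering threshold evolve by its own differential equation. Yi, Liu, Dimarogonas and Johansson \cite{yi} turned this idea into two distributed laws, one using the neighbors' true states and one using their broadcast states. Their Theorems 1 and 2 give exponential consensus without Zeno behavior. The journal version \cite{yitac} adds a self-triggered algorithm, and \cite{berneburg} gives a different dynamic law with a positive minimum inter-event time. A small-gain analysis of a law without internal variables, under a condition on the largest Laplacian eigenvalue, appears in \cite{zhang}.

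The convergence proofs in \cite{yi} consist of two edge-by-edge estimates based on Young's inequality, two Lyapunov computations and, for the second law, a further step that bounds the disagreement of the true states by that of the broadcast states and the internal variables. A comparison step of this kind is also how exponential rates are reached in \cite[Theorem 5.3]{nowzari} and \cite[Theorem 5.2]{xu}.

Our contribution is a proof of both theorems of \cite{yi}, in their setting of single integrators on a connected undirected graph, in which one identity replaces the two estimates, one cancellation replaces the two computations, and the comparison step disappears. As by-products, the hypothesis $\theta_i>(1-\xi_i)/\beta_i$ of \cite{yi} weakens to $\theta_i>0$, and different agents may use different laws.

The identity is polarization, which is used in the same way in the analysis of inexact gradient methods, e.g., \cite{page}. With one term dropped it becomes Young's inequality for the Laplacian form, a familiar tool in this area, cf.\ \cite{meng}. Adding the internal variable to the Lyapunov function, and bounding it from below through the triggering law, are ideas of \cite{girard}. Our exclusion of Zeno behavior is a condensed form of the argument in \cite{yi}.

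Section \ref{secpre} sets up the model. Section \ref{secmain} contains the proof and deduces the theorems of \cite{yi}. Section \ref{secex} evaluates the rates on an example, and Section \ref{seccon} concludes.

\noindent{\bf Notations}: We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, ${\bf 1}_n$ for the all-ones vector, and $\bar z=\frac1n{\bf 1}_n^\top z$ for the mean of $z\in\mathbb R^n$. Sums, and the subscripts $\min$ and $\max$, range over the agents $1,\dots,n$.

\section{PRELIMINARIES}\label{secpre}

\subsection{Algebraic Graph Theory}

The agents $1,\dots,n$, $n\ge2$, are the vertices of an undirected graph $\mathcal G$ with weights $a_{ij}=a_{ji}\ge0$, $a_{ii}=0$. Its edges are the pairs with $a_{ij}>0$. The Laplacian $L$ has entries $L_{ii}=\sum_ja_{ij}$ and $L_{ij}=-a_{ij}$ for $j\ne i$, so $L=L^\top$ and $L{\bf 1}_n=0$. For $z\in\mathbb R^n$ put
\begin{align*}
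q_i(z)=\frac12\sum_ja_{ij}(z_i-z_j)^2\ge0.
\end{align*}
Expanding the squares gives $\sum_iq_i(z)=z^\top Lz$. Let $\rho_2(L)$ be the least positive eigenvalue of $L$. We need two standard bounds.

\begin{lemma}\label{lem}
For connected $\mathcal G$ and every $z\in\mathbb R^n$,
\begin{align*}
\rho_2(L)\|z-\bar z{\bf 1}_n\|^2\le z^\top Lz\le2\sum_iL_{ii}z_i^2.
\end{align*}
\end{lemma}
{\bf Proof}: The form $\sum_iq_i(z)$ is nonnegative and, by connectedness, vanishes only on multiples of ${\bf 1}_n$. Diagonalizing $L$ gives the lower bound. The upper bound follows from $(z_i-z_j)^2\le2z_i^2+2z_j^2$. \hfill$\square$

\subsection{Problem Formulation}

Agent $i$ has a state $x_i(t)\in\mathbb R$, which it broadcasts at triggering times $0=t^i_1\le t^i_2\le\cdots$. Its broadcast state is $\hat x_i(t)=x_i(t^i_k)$ for $t\in[t^i_k,t^i_{k+1})$. The closed-loop system and the sampling error are
\begin{align}\label{system}
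\dot x(t)=-L\hat x(t),\qquad e(t)=\hat x(t)-x(t).
\end{align}
Since ${\bf 1}_n^\top L=0$, the mean $\bar x(t)$ stays equal to $\bar x(0)$. The goal is to show that only finitely many triggers occur in bounded time and that the disagreement
\begin{align*}
V(t)=\tfrac12\|x(t)-\bar x(0){\bf 1}_n\|^2
\end{align*}
decays exponentially.

\section{DYNAMIC EVENT-TRIGGERED CONTROL}\label{secmain}

We prove one theorem for a law that contains both laws of \cite{yi}, and then specialize it.

\subsection{Unified Approach}

Between triggers, $\dot V=-x^\top L\hat x$. Expanding $e^\top Le=(\hat x-x)^\top L(\hat x-x)$, and then applying the upper bound of Lemma \ref{lem} to $e$, we get
\begin{align}
\dot V&=\tfrac12e^\top Le-\tfrac12x^\top Lx-\tfrac12\hat x^\top L\hat x\nonumber\\
&\le\sum_i\Big(L_{ii}e_i^2-\tfrac12q_i(x)-\tfrac12q_i(\hat x)\Big).\label{dV}
\end{align}
Agent $i$ monitors its own summand with the negative terms discounted,
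\begin{align}\label{g}
g_i=L_{ii}e_i^2-\frac{\sigma_i}2q_i(x)-\frac{\hat\sigma_i}2q_i(\hat x),
\end{align}
and feeds it to an internal variable,
\begin{align}\label{eta}
\dot\eta_i=-\beta_i\eta_i-\xi_ig_i.
\end{align}
It holds $\hat x_i$ at $x_i(t^i_k)$ until
\begin{align}\label{law}
t^i_{k+1}=\sup\big\{r\ge t^i_k:\ \theta_ig_i\le\eta_i\text{ on }[t^i_k,r]\big\}.
\end{align}
This supremum is the maximum written in \cite{yi} whenever that maximum exists. The value $\infty$ means that the agent never triggers again.

The trajectory is built one trigger at a time. While $\hat x$ is held, $x$ is affine in $t$ and (\ref{eta}) is a linear equation. At a trigger, one entry of $\hat x$ is reset, $x$ and the $\eta_i$ stay continuous, and all agents re-evaluate (\ref{law}). Simultaneous triggers may be processed in any order.

\begin{theorem}\label{thm}
Let $\mathcal G$ be connected and undirected. For each $i$ let $\beta_i,\theta_i,\eta_i(0)>0$, $\xi_i\ge0$, $\sigma_i\in[0,1)$ and $\hat\sigma_i\in[0,1]$. Take any $\lambda$ with
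\begin{gather*}
0<\lambda\le\min\{(1-\sigma_{\max})\rho_2(L),\ \beta_{\min}\},\\
w_i:=\xi_i+\theta_i(\beta_i-\lambda)>0\quad\text{for all }i;
\end{gather*}
every sufficiently small $\lambda>0$ qualifies. Then, for every $x(0)$, system (\ref{system}) under the law (\ref{g})--(\ref{law}) has no Zeno behavior, and for all $t\ge0$,
\begin{align}\label{bound}
V(t)\le\Big(V(0)+\sum_i\frac{\eta_i(0)}{w_i}\Big)\ee^{-\lambda t}.
\end{align}
\end{theorem}
{\bf Proof}: Let $T$ be the limit of the successive triggering times in the network, with $T=\infty$ if there are finitely many triggers. We prove (\ref{bound}) as long as the trajectory is defined, and then show that $T=\infty$.

(i) Between triggers, (\ref{dV}), (\ref{g}) and the lower bound of Lemma \ref{lem} give
\begin{align}\label{a}
\dot V\le\sum_ig_i-\frac{1-\sigma_{\max}}2\,x^\top Lx\le\sum_ig_i-\lambda V.
\end{align}
The law (\ref{law}) keeps $\theta_ig_i\le\eta_i$. Apply this in (\ref{eta}), once to $\xi_ig_i$ and once to $(\beta_i-\lambda)\eta_i$. With $\gamma_i=\beta_i+\xi_i/\theta_i$, the result is
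\begin{align}\label{b}
-\gamma_i\eta_i\le\dot\eta_i\le-\lambda\eta_i-w_ig_i.
\end{align}
The left inequality gives $\eta_i(t)\ge\eta_i(0)\ee^{-\gamma_it}>0$. Divide the right one by $w_i$, sum over $i$ and add (\ref{a}). The $g_i$ cancel, so the continuous function $W=V+\sum_i\eta_i/w_i$ satisfies $\dot W\le-\lambda W$. As $V\le W$, this proves (\ref{bound}).

(ii) By (\ref{bound}), $x$ is bounded. Hence so is $\hat x$, and $\|\dot x\|\le M$ for some constant $M$. Since $g_i\le L_{ii}e_i^2$, and $e_i,\eta_i$ are continuous while $\hat x_i$ is held, agent $i$ cannot trigger when $\theta_iL_{ii}e_i^2<\eta_i$. Its error starts from zero at $t^i_k$ and changes at speed at most $M$. So whenever $t^i_{k+1}$ is finite,
\begin{align*}
\theta_iL_{ii}M^2(t^i_{k+1}-t^i_k)^2\ge\eta_i(t^i_{k+1})\ge\eta_i(0)\ee^{-\gamma_it^i_{k+1}}.
\end{align*}
If $T<\infty$, some agent $i$ triggers infinitely often and $t^i_k\to T$. The left side then tends to zero and the right side has a positive limit, which is impossible. Thus $T=\infty$. \hfill$\square$

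\begin{remark}
For states $x_i\in\mathbb R^p$, read squares as squared norms and let $L\otimes I_p$ act on the stacked vectors. The proof is unchanged.
\end{remark}

\subsection{Continuous and Discontinuous Approaches}

Setting all $\hat\sigma_i=0$ gives the law of \cite[Theorem 1]{yi}, called the continuous approach there. Setting all $\sigma_i=0$ gives the law of \cite[Theorem 2]{yi}, the discontinuous approach, in which our $\hat\sigma_i$ and $\eta_i$ are written $\sigma_i$ and $\chi_i$. The following corollary contains both theorems together with their decay estimates.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm}, assume also that $\xi_i\le1$ and $\theta_i>(1-\xi_i)/\beta_i$ for all $i$, and put $k_d=\min_i\{\beta_i-(1-\xi_i)/\theta_i\}>0$. Then Zeno behavior does not occur, and
\begin{align*}
V(t)\le\Big(V(0)+\sum_i\eta_i(0)\Big)\ee^{-\lambda t},\quad t\ge0,
\end{align*}
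with $\lambda=\min\{(1-\sigma_{\max})\rho_2(L),k_d\}$ for the continuous law and $\lambda=\min\{\rho_2(L),k_d\}$ for the discontinuous law.
\end{corollary}
{\bf Proof}: From $\lambda\le k_d$ we get $\lambda\le\beta_i$ and $w_i\ge1$. Apply Theorem \ref{thm}. \hfill$\square$

\begin{remark}\label{rate}
For the continuous law this is exactly the estimate of \cite{yi}. For the discontinuous law, \cite{yi} obtains the same prefactor with the rate
\begin{align*}
k_F&=\min\Big\{\frac{(1-\hat\sigma_{\max})\rho_2(L)}{k_x},\ \frac{k_d}2\Big\},\\
k_x&=\max\Big\{2+\frac{\|L\|\hat\sigma_{\max}}{\min_iL_{ii}},\
\frac{2(1-\hat\sigma_{\max})\|L\|}{k_d\min_i\{\theta_iL_{ii}\}}\Big\}.
\end{align*}
As $k_x\ge2$, the rate in Corollary \ref{cor} is at least $2k_F$. It does not depend on the $\hat\sigma_i$ or on $\|L\|$.
\end{remark}

\begin{remark}
The two estimates of $\dot V$ in \cite{yi} are (\ref{dV}) without the terms $q_i(\hat x)$ and (\ref{dV}) without the terms $q_i(x)$. In the second case the missing terms are the ones that control $V$, and $k_x$ is the cost of recovering them. Inequality (\ref{dV}) keeps both families of terms with the same error term $\sum_iL_{ii}e_i^2$. Likewise, the condition $\theta_i>(1-\xi_i)/\beta_i$ arises from giving every $\eta_i$ weight one in $W$.
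\end{remark}

\section{NUMERICAL EXAMPLE}\label{secex}

Simulations of both laws can be found in \cite{yi}. Here we only evaluate the guaranteed rates for the network used there, which has four agents and the edge weights $a_{12}=3.4$, $a_{23}=2.1$, $a_{24}=4.3$ and $a_{34}=1.1$. The positive eigenvalues of $L$ are approximately $3.10$, $5.23$ and $13.47$, and $\min_iL_{ii}=3.2$.

For the discontinuous law with $\hat\sigma_i=0.5$ and $\beta_i=\xi_i=\theta_i=1$, Remark \ref{rate} gives $k_x\approx4.21$ and $k_F\approx0.37$, while Corollary \ref{cor} gives $\lambda=1$. Changing to $\xi_i=0.5$ and $\theta_i=0.25$ violates the hypothesis of \cite{yi}. Theorem \ref{thm} still applies, with $\lambda=1$ and $w_i=0.5$.

\section{CONCLUSION}\label{seccon}

For single integrators on a connected undirected graph, both theorems of \cite{yi} follow from the polarization estimate (\ref{dV}) and the scalar inequalities (\ref{b}), and they hold for all positive gains $\theta_i$. As in \cite{yi}, the lower bound on the inter-event times decays with time, so no uniform minimum inter-event time is claimed. The identity in (\ref{dV}) uses the symmetry of $L$, and directed graphs are not treated here.

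\end{document}
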